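\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\allowdisplaybreaks

\begin{document}

\title[Risk Sensitive Optimal Growth without a Weight Function]{Regime Switching Optimal Growth with Risk Sensitive Preferences without a Weight Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-sector growth model with Markov regimes, i.i.d.\ shocks and recursive entropic preferences. Its optimality theorem is known under a drift condition on the expectation of a weight function. We remove that condition. If the utility grows no faster than some power below one, then finiteness of the value function alone implies that an optimal stationary policy exists, and that the value function is the only solution of the optimality equation with its order of growth. No weaker growth bound on the utility gives this conclusion. Outside a boundary case, finiteness is decided by an explicit worst-case growth factor $g$ of the technology. For the utility $c^\sigma$ and discount factor $\beta$, the optimality theorem holds if and only if $\beta g^\sigma<1$, whatever the degree of risk sensitivity. No moment of the shock is required. If $g<1$, as for Cobb--Douglas production, the solution is unique among all real-valued functions.
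\end{abstract}

\maketitle

\noindent{\bf Key words:} Growth models, Regime switching, Risk sensitive preferences, Bellman equation, Unbounded utility\\
\noindent{\bf AMSC:} 91B62, 90C39, 90C40, 60J10

\section{Introduction}

In the stochastic growth model of Brock and Mirman \cite{bm}, an agent repeatedly divides an income between consumption and investment in a random technology. B\"auerle and Ja\'skiewicz \cite{bj} equipped this agent with the risk sensitive preferences of Hansen and Sargent \cite{hs}. Goswami, Rana and Siu \cite{grs} then let the technology depend on a finite Markov chain of regimes. Their main result \cite[Theorem 4.1]{grs} says that the Bellman equation has a unique solution in a weighted class of concave functions, that this solution is the value function, and that its maximizer is an optimal policy. Both papers assume that the utility is dominated by a weight function whose \emph{expectation} grows by a factor smaller than $1/\beta$ per period. This condition is inherited from the risk neutral problem. It restricts the upper tail of the shock and the most productive regime, although a risk sensitive agent attaches little weight to either.

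Several other works treat unbounded or recursive problems. Ma, Stachurski and Toda \cite{mst} admit risk sensitive programs with rewards unbounded below, and control growth from above by a weight function. Rinc\'on-Zapatero \cite{rz} extends local contractions to unbounded shocks under expected utility. Bloise, Le Van and Vailakis \cite{blv} trace multiple solutions of the Bellman equation to multiple recursive utilities and give sufficient conditions for uniqueness. More recently, Ma, Stachurski and Wu \cite{msw} proved the optimality theorem for a risk sensitive savings problem with Markov income and gross return $R$ satisfying $\beta R<1$. Ja\'skiewicz and Nowak \cite{jn} treated bounded utilities with a CES aggregator. Christensen \cite{ch} and Montrucchio and Stanca \cite{ms} study unbounded recursive utility for a given consumption process. To our knowledge, a necessary and sufficient condition for the optimality theorem of \cite{bj,grs} has not been given, even for one regime.

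We show that, if $u(c)=O(c^\sigma)$ for some $\sigma<1$, that condition is simply finiteness of the value function (Theorem \ref{main}). Utilities of faster growth are covered under a condition on the technology, so that every model of \cite{grs} is included (Proposition \ref{contain}). The power bound cannot be replaced by any weaker growth bound (Theorem \ref{sharp}). The form of the result is suggested by the theorem of Kramkov and Schachermayer \cite{ks} on expected utility of terminal wealth, where a finite value and an asymptotic elasticity below one guarantee an optimizer. Our hypothesis on $u$ is weaker than their elasticity condition, and the proof is different.

We also determine when the value is finite (Theorem \ref{fin}). In deterministic models it is classical to compare the discount factor with the growth of utility along the fastest feasible path; see Brock and Gale \cite{bg} and Jones and Manuelli \cite{jm}. Here the relevant factor $g$ is computed from the worst shocks and the least productive cycle of regimes. It does not depend on the risk sensitivity or on the sizes of the positive transition probabilities.

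A finite value provides no contraction modulus. As is known from positive dynamic programming \cite{bl}, a maximizer in the Bellman equation may then postpone consumption forever. To exclude this we bound the current utility from below in terms of the current value, and show that a discounted series of these bounds diverges. In the boundary case the divergence is obtained by comparing the economy with a rescaled copy of itself.

Section 2 describes the model and its growth factors. Section 3 formulates the optimization problem and examines finiteness. The main theorem is proved in Section 4. Section 5 compares it with \cite{grs} and shows that its hypotheses are sharp. Section 6 concludes, and some elementary proofs are collected in the Appendix.

\section{The Growth and Consumption Model}

We use the model of \cite{grs}, with time starting at $0$. The regime $\{\theta_k\}$ is a Markov chain on a finite set $\cS$ with transition matrix $(p_{\theta\theta'})$. The shocks $\{\xi_k\}$ are i.i.d.\ with law $\nu$ on $[0,\infty)$ and are independent of the chain. Having observed the income $x_k$ and the regime $\theta_k$, the agent invests $y_k\in[0,x_k]$, consumes $x_k-y_k$, and receives
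\[
x_{k+1}=f(\theta_k,y_k,\xi_k).
\]
The discount factor is $\beta\in(0,1)$ and the risk sensitivity is $\gamma>0$. The following two assumptions of \cite{grs} are in force throughout.
\begin{enumerate}
\item[(F1)] The function $f\ge0$ is continuous, concave and non-decreasing in $y$, and Borel measurable in the shock.
\item[(U1)] The utility $u:[0,\infty)\to[0,\infty)$ is continuous, increasing and strictly concave, with $u(0)=0$.
\end{enumerate}
A policy $\pi=(\pi_k)_{k\ge0}$ consists of Borel maps which assign an investment $\pi_k(h_k)\in[0,x_k]$ to each history $h_k=(x_0,\theta_0,y_0,\dots,x_k,\theta_k)$. It is stationary if $\pi_k(h_k)=\phi(x_k,\theta_k)$ for one map $\phi$. We write $\Pi$ for the set of policies and $\Phi$ for the stationary ones.

Let $\cC$ be the set of functions $v:[0,\infty)\times\cS\to[0,\infty)$ that are continuous, concave and non-decreasing in the first variable. We shall often use that a non-negative concave function $\psi$ on $[0,\infty)$ is subadditive, that $\psi(x)/x$ is non-increasing, and that $\psi(Mx)\le M\psi(x)$ for $M\ge1$. The letter $C$ denotes finite constants which may change from line to line but depend neither on the income nor on time. The symbols $O$ and $o$ refer to behaviour at infinity.

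The worst asymptotic return in regime $\theta$ is
\[
r(\theta):=\operatorname*{ess\,inf}_{z\sim\nu}\ \lim_{y\to\infty}\frac{f(\theta,y,z)}{y}\in[0,\infty).
\]
Write $\theta\to\theta'$ if $p_{\theta\theta'}>0$. A \emph{path} is a sequence $\theta_0\to\theta_1\to\cdots$. A \emph{cycle} is a path of length $m\ge1$ with $\theta_m=\theta_0$, and its \emph{mean} is $(\prod_{i<m}r(\theta_i))^{1/m}$. A regime \emph{leads to} a recurrent class $B$ if some path from it ends in $B$. Every regime leads to at least one such class. Put
\[
g_B:=\text{least mean of a cycle in }B,\qquad g:=\max_B g_B,\qquad \bar g:=\text{greatest mean of a cycle in }\cS .
\]
The extrema are attained on simple cycles, and $g\le\bar g$. If all $p_{\theta\theta'}$ are positive, then $g=\min_\theta r(\theta)$ and $\bar g=\max_\theta r(\theta)$. In the main theorem we assume:
\begin{enumerate}
\item[(G)] Either $u(c)=O(c^\sigma)$ for some $\sigma\in(0,1)$, or $\beta\bar g<1$.
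\end{enumerate}
The first alternative places no restriction on the technology, and the second places none on the utility. The next lemma is proved in the Appendix.

\begin{lem}\label{paths}
\begin{enumerate}[(i)]
\item For $\nu$-a.e.\ $z$ we have $f(\theta,y,z)\ge r(\theta)y$ for all $\theta$ and $y$. For every $\varepsilon>0$ there are $y_*\ge1$ and $q>0$ such that, with $F(\theta,y):=(r(\theta)+\varepsilon)(y\vee y_*)$,
\[
\nu\{z: f(\theta,y,z)\le F(\theta,y)\text{ for all }y\}\ge q,\qquad\theta\in\cS.
\]
\item For every recurrent class $B$ there is $\delta\in(0,1]$ such that $\prod_{i<k}r(\theta_i)\ge\delta g_B^k$ along all paths in $B$.
\item Given a path and $x\ge0$, put $b_0:=x$ and $b_{k+1}:=F(\theta_k,b_k)$. Let $R\ge1$. If $R>g_B$ and $\varepsilon$ is small, then every regime leading to $B$ starts an infinite path along which $b_k\le CR^k(1+x)$. If $R>\bar g$ and $\varepsilon$ is small, this bound holds along all paths, with one constant $C$.
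\end{enumerate}
\end{lem}

\section{The Optimization Problem and Finiteness of its Value}

For a random variable $Z$ let $\rho(Z):=-\gamma^{-1}\ln E e^{-\gamma Z}$, and put $\ell:=\gamma^{-1}\ln 2$. We need the following properties, whose proofs are in the Appendix.

\begin{lem}\label{rho}
Let $Z,Z'$ be real random variables that are bounded below, and let $a\in\mathbb R$.
\begin{enumerate}[(i)]
\item The map $\rho$ is concave and $\rho(Z+a)=\rho(Z)+a$. If $Z\le Z'$, then $\rho(Z)\le\rho(Z')$, with equality only if $Z=Z'$ a.s. Moreover, $\rho$ commutes with increasing limits, finite or not.
\item If $P(Z\le a)\ge q>0$, then $\rho(Z)\le a+\gamma^{-1}\ln(1/q)$.
\item $\rho(Z\wedge a)\ge(\rho(Z)\wedge a)-\ell$.
\item If $Z'\le Z+a$ on the event $\{Z\le\rho(Z)+\ell\}$, then $\rho(Z')\le\rho(Z)+a+\ell$.
\end{enumerate}
\end{lem}

When the current regime is $\theta$, let $\xi$ and $\vartheta$ be independent with laws $\nu$ and $p_{\theta\cdot}$. For $\pi\in\Pi$ and a non-negative Borel function $v$ of $h_{k+1}$, set
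\[
(L_{\pi_k}v)(h_k):=u(x_k-y)+\beta\rho\big(v(h_k,y,f(\theta_k,y,\xi),\vartheta)\big),\qquad y=\pi_k(h_k).
\]
The $T$-period utility $J_T(x,\theta,\pi):=(L_{\pi_0}\cdots L_{\pi_{T-1}}\mathbf 0)(x,\theta)$ is finite and non-decreasing in $T$. Denote its limit by $J(x,\theta,\pi)$.

\medskip\noindent{\it The problem statement.} The value function is
\[
V(x,\theta):=\sup_{\pi\in\Pi}J(x,\theta,\pi)\in[0,\infty].
\]
We call it \emph{finite} if it is finite at every $(x,\theta)$, and we seek a policy which attains it at every $(x,\theta)$.

\medskip
For a Borel function $v$ on $[0,\infty)\times\cS$ and $\phi\in\Phi$ define
\begin{gather*}
\widehat v(y,\theta):=\rho\big(v(f(\theta,y,\xi),\vartheta)\big),\qquad
Lv(x,\theta):=\sup_{y\in[0,x]}\big(u(x-y)+\beta\widehat v(y,\theta)\big),\\
L_\phi v(x,\theta):=u(x-\phi(x,\theta))+\beta\widehat v(\phi(x,\theta),\theta).
\end{gather*}
Both operators are monotone, and adding a constant $a$ to $v$ adds $\beta a$ to the image. With the state suppressed, $J_T(\phi)=L_\phi^T\mathbf0$ and $J(\phi)=L_\phi J(\phi)$. By a \emph{solution} of the Bellman equation we mean a real-valued Borel function with $v=Lv$. Since $Lv$ is always non-decreasing in $x$, every solution is non-decreasing and hence bounded below.

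The next lemma is the standard one-period analysis, as in \cite{bj,grs}. A proof is included in the Appendix.

\begin{lem}\label{one}
If $v\in\cC$, then $\widehat v$ and $Lv$ belong to $\cC$, and the supremum defining $Lv(x,\theta)$ is attained at a single point $\phi_v(x,\theta)$. Both $\phi_v(x,\theta)$ and $x-\phi_v(x,\theta)$ are continuous and non-decreasing in $x$.
\end{lem}

\begin{lem}\label{min}
The functions $V_T:=L^T\mathbf0$ increase to $V$. Thus $V$ is concave and non-decreasing in $x$, and $V\ge u$. Moreover $V=LV$, and every solution $v$ satisfies $v\ge V$.
\end{lem}
\begin{proof}
Backward induction gives $J_T(\pi)\le V_T$. Equality holds for a policy which uses $\phi_{V_{T-1}},\dots,\phi_{V_0}$ in its first $T$ periods. Exchanging the suprema over $T$ and $\pi$ shows that $V_T\uparrow V$. Then $\widehat V_T\uparrow\widehat V$, and exchanging the suprema over $T$ and $y$ gives $V=LV$. A solution satisfies $v\ge-C$, whence $v=L^Tv\ge V_T-\beta^TC$.
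\end{proof}

We now compare the problem with two deterministic ones. By the first part of Lemma \ref{paths}(i),
\begin{equation}\label{low}
V(x,\theta)\ge u(c)+\beta\min_{\theta':\,\theta\to\theta'}V\big(r(\theta)(x-c),\theta'\big),\qquad 0\le c\le x .
\end{equation}
For an upper bound, fix $\varepsilon>0$ and put $\kappa:=-\gamma^{-1}\ln(qp_*)$, where $p_*$ is the least positive transition probability. Let $v$ be finite, non-negative and non-decreasing in $x$. If $\theta\to\theta'$, Lemma \ref{rho}(ii) gives $\widehat v(y,\theta)\le v(F(\theta,y),\theta')+\kappa$. Hence, along \emph{any} path,
\begin{equation}\label{up}
L^Nv(x,\theta_0)\le\sum_{k<N}\beta^k\big(u(b_k)+\kappa\big)+\beta^Nv(b_N,\theta_N).
\end{equation}
For $R\ge1$ define
\[
W_R(x):=1+\sum_{k\ge0}\beta^ku(R^kx).
\]
If $u(c)=O(c^s)$ with $s>0$ and $\beta R^s<1$, then $W_R(x)\le C(1+x^s)$. If $W_R$ is finite, $R>g_B$, and $\theta$ leads to $B$, then \eqref{up} and Lemma \ref{paths}(iii) yield
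\begin{equation}\label{upW}
L^Nv(x,\theta)\le CW_R(x)+\beta^N\max_{\theta'}v\big(CR^N(1+x),\theta'\big).
\end{equation}
In particular, the choice $v=\mathbf0$ gives $V(x,\theta)\le CW_R(x)$.

\begin{thm}\label{fin}
Let $\sigma_u:=\limsup_{c\to\infty}\ln u(c)/\ln c\in[0,1]$.
\begin{enumerate}[(i)]
\item If $\beta(g\vee1)^{\sigma_u}<1$, then $V$ is finite.
\item If $\beta(g\vee1)^{\sigma_u}>1$, then $V$ is not finite.
\item If $u(c)=c^\sigma$ with $\sigma\in(0,1)$, then $V$ is finite if and only if $\beta g^\sigma<1$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), choose $s>\sigma_u$ and $R>g\vee1$ with $\beta R^s<1$, and apply \eqref{upW}.

Now let $\theta$ belong to a class $B$ with $g_B=g$. In (ii) we have $g>1$. Using \eqref{low} $k$ times with $c=0$ gives $V(1,\theta)\ge\beta^ku(\delta g^k)\ge\delta\beta^ku(g^k)$. If $V$ were finite, then $u(c)=O(c^\tau)$ with $\beta g^\tau=1$, contrary to the hypothesis.

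In (iii), sufficiency follows from (i). For necessity, \eqref{low} and induction on $n$ show that
\[
V(nx,\theta)\ge\min\sum_{k<n}\beta^ku\Big(x\prod_{i<k}r(\theta_i)\Big),
\]
where the minimum is over paths from $\theta$. If $\beta g^\sigma\ge1$, the choice $x=1/n$ gives $V(1,\theta)\ge\delta^\sigma n^{1-\sigma}$ for every $n$.
\end{proof}

\section{The Optimality Equation and the Optimal Stationary Policy}

This section proves our main result.

\begin{thm}\label{main}
Assume (U1), (F1) and (G). The Bellman equation
\begin{equation}\label{oe}
v(x,\theta)=\sup_{y\in[0,x]}\Big(u(x-y)-\frac\beta\gamma\ln\sum_{\theta'\in\cS}p_{\theta\theta'}\int e^{-\gamma v(f(\theta,y,z),\theta')}\,\nu(dz)\Big)
\end{equation}
has a solution if and only if $V$ is finite. In that case the following statements hold.
\begin{itemize}
\item[(a)] The function $V$ is the smallest solution. It belongs to $\cC$ and is strictly concave in $x$. A solution $v$ equals $V$ under any one of these conditions:
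\begin{itemize}
\item[(a1)] $v\le C(1+V)$;
\item[(a2)] $v(x,\theta)\le C(1+x^s)$ for some $s>0$ with $\beta g^s<1$;
\item[(a3)] $g<1$.
\end{itemize}
\item[(b)] There is a unique $\phi^*\in\Phi$ with $V=L_{\phi^*}V$. The functions $\phi^*(x,\theta)$ and $x-\phi^*(x,\theta)$ are continuous and non-decreasing in $x$. Also $\widehat V\in\cC$, and $\widehat V(\cdot,\theta)$ is strictly concave provided that $f(\theta,\cdot,z)$ is strictly increasing for all $z$ in a set of positive $\nu$-measure.
\item[(c)] $V(x,\theta)=J(x,\theta,\phi^*)$ for all $(x,\theta)$, and $\phi^*$ is the only optimal stationary policy.
\end{itemize}
\end{thm}

Together with Theorem \ref{fin}(iii) this gives an explicit criterion.

\begin{cor}\label{power}
Let $u(c)=c^\sigma$ with $\sigma\in(0,1)$, and let $f$ satisfy (F1). If $\beta g^\sigma<1$, then (a)--(c) hold. If $\beta g^\sigma\ge1$, then \eqref{oe} has no solution.
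\end{cor}

We prepare the proof with four lemmas. \emph{In Lemmas \ref{g1}--\ref{ver} we suppose that $u$ is unbounded and that $u(c)=O(c^\sigma)$ for some $\sigma<1$.} Then
\[
u^*(\lambda):=\sup_{c\ge0}\,(u(c)-\lambda c),\qquad\lambda>0,
\]
is finite, non-negative and non-increasing. Let $W:[0,\infty)\to[1,\infty)$ be concave and non-decreasing, with $W\ge u$. For $t,K>0$ put
\[
H(K):=\sup\Big\{u^*\Big(\frac{tW(x)}x\Big):x\ge1,\ W(x)\le K\Big\},\qquad S(K):=\sum_{k\ge0}\beta^kH(\beta^{-k}K),
\]
where $\sup\emptyset=0$. The function $H$ is finite because $W(x)\to\infty$. The function $S$ is non-decreasing, and $S(\beta^{-n})=\beta^{-n}\sum_{k\ge n}\beta^kH(\beta^{-k})$ for every integer $n$. Therefore
\begin{equation}\label{dich}
\text{either } S(K)=\infty\text{ for all }K>0,\quad\text{or } S(K)=o(K).
\end{equation}
We call $W$ a \emph{gauge} if it has the following two properties.
\begin{enumerate}
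\item[(W1)] There is $\tau<1$ such that $W(Mx)\le CM^\tau W(x)$ for all $M\ge1$ and $x\ge1$.
\item[(W2)] For some $t>0$, the first alternative in \eqref{dich} holds.
\end{enumerate}
Lemmas \ref{g1} and \ref{g2} construct gauges, and Lemma \ref{ver} uses them to verify optimality.

\begin{lem}\label{g1}
\begin{enumerate}[(i)]
\item If $W$ is as above and $\limsup_{x\to\infty}u(x)/W(x)>0$, then (W2) holds.
\item If $u(c)=O(c^s)$ and $\beta R^s<1<\beta R$, then $W_R$ is a gauge.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Choose $t>0$ and $x_n\to\infty$ with $u(x_n)\ge2tW(x_n)$. For large $n$,
\[
S(W(x_n))\ge H(W(x_n))\ge u(x_n)-tW(x_n)\ge tW(x_n).
\]
This excludes the second alternative in \eqref{dich}.

(ii) We have $W_R(x)=1-\beta+u(x)+\beta W_R(Rx)$. Hence $W_R(R^mx)\le\beta^{-m}W_R(x)$, which gives (W1) with $\tau=\ln(1/\beta)/\ln R$. If $u=o(W_R)$, the same identity gives $W_R(Rx)/W_R(x)\to1/\beta>R^s$. This contradicts $W_R(x)=O(x^s)$, so (i) applies.
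\end{proof}

The next lemma covers the boundary case of Theorem \ref{fin}, where $V/u$ may be unbounded.

\begin{lem}\label{g2}
Let $V$ be finite, let $B$ be a recurrent class with $\beta g_B>1$, and fix $\theta_B\in B$. Then $W:=1+V(\cdot,\theta_B)$ is a gauge, and $V(x,\theta)\le CW(x)$ for $\theta\in B$.
\end{lem}
\begin{proof}
Any two regimes of $B$, distinct or not, are joined by a path of positive length. Applying \eqref{up} to $v=V$ along one such path for each pair, we find $M>1$ with
\begin{equation}\label{return}
V(x,\theta)\le C(1+u(x))+\beta V(Mx,\theta'),\qquad x\ge1,\quad\theta,\theta'\in B.
\end{equation}
Since $u\le V$, $V(Mx,\theta')\le MV(x,\theta')$, and $V$ is bounded for $x\le1$, there is $C_1$ such that
\begin{equation}\label{comp}
C_1^{-1}W(x)\le1+V(x,\theta)\le C_1W(x),\qquad x\ge0,\quad\theta\in B.
\end{equation}
By \eqref{low} and Lemma \ref{paths}(ii), $V(x,\theta_B)\ge\delta\beta^m\min_{\theta\in B}V(g_B^mx,\theta)$. Thus \eqref{comp} gives $W(g_B^mx)\le C\beta^{-m}W(x)$ for all $m$. This proves (W1) with $\tau=\ln(1/\beta)/\ln g_B<1$.

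By Lemma \ref{g1}(i), it remains to prove (W2) when $u=o(W)$. In that case \eqref{return} with $\theta'=\theta$, together with \eqref{comp}, provides $\eta>0$ and $x_*\ge1$ such that
\begin{equation}\label{incr}
V(Mx,\theta)-V(x,\theta)\ge\eta W(x),\qquad x\ge x_*,\quad\theta\in B.
\end{equation}
We take $t:=\eta/M^2$ and bound the left side of \eqref{incr} from above in terms of $S$.

Let $\theta\in B$, and let $c,y\ge0$ satisfy $c+y=Mx$. If $x\ge x_*$, concavity and \eqref{incr} give
\[
V(x,\theta)-V(y/M,\theta)\ge\frac cM\cdot\frac{\eta W(x)}{(M-1)x}\ge c\,\frac{tW(x)}x .
\]
If $x<x_*$, then $u(c)\le u(Mx_*)$. The Bellman equation also gives
\begin{equation}\label{save}
\beta\widehat V(y/M,\theta)\le V(y/M,\theta)\le V(x,\theta).
\end{equation}
Hence, for every $x\ge0$,
\begin{equation}\label{scaled}
u(c)+\beta\widehat V(y/M,\theta)\le V(x,\theta)+H(W(x))+u(Mx_*).
\end{equation}

For $K\ge0$ define
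\[
D_n(K):=\sup\big\{(V_n(Mx,\theta)-V(x,\theta))^+:\ x\ge0,\ \theta\in B,\ V(x,\theta)\le K\big\}.
\]
Then $D_0=0$ and $D_n(K)\le MK$. Suppose that $\theta\in B$, $V(x,\theta)\le K$ and $c+y=Mx$. Put
\[
X:=f(\theta,y/M,\xi),\qquad Z:=V(X,\vartheta),\qquad Z':=V_n(f(\theta,y,\xi),\vartheta).
\]
By \eqref{save}, $\rho(Z)\le K/\beta$. By concavity, $f(\theta,y,\xi)\le MX$. Also $\vartheta\in B$, because $B$ is closed. Consequently $Z'\le Z+D_n(K/\beta+\ell)$ on $\{Z\le\rho(Z)+\ell\}$, and Lemma \ref{rho}(iv) gives
\[
\widehat V_n(y,\theta)\le\widehat V(y/M,\theta)+D_n(K/\beta+\ell)+\ell .
\]
Combine this with \eqref{scaled}, take the supremum over $y\in[0,Mx]$, and use \eqref{comp}. The result is
\[
D_{n+1}(K)\le H(C_1(1+K))+u(Mx_*)+\ell+\beta D_n(K/\beta+\ell).
\]
The $k$th iterate of the map $K\mapsto K/\beta+\ell$ is at most $\beta^{-k}(K+\ell/(1-\beta))$. Iterating from $K=V(x,\theta_B)$ and letting $n\to\infty$, we obtain
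\[
V(Mx,\theta_B)-V(x,\theta_B)\le C+S(CW(x)).
\]
In view of \eqref{incr}, $S(K)$ is not $o(K)$. So (W2) follows from \eqref{dich}.
\end{proof}

\begin{lem}\label{ver}
Let $\psi\in\cC$ satisfy $\psi\le L\psi$, and put $\phi:=\phi_\psi$. Suppose that each recurrent class $B$ has a gauge $W_B$ such that $L\psi(x,\theta)\le C_0W_B(x)$ for all $x\ge0$ and all $\theta$ leading to $B$. Then $\psi\le J(\phi)+C$.
\end{lem}
\begin{proof}
Write $U(x,\theta):=u(x-\phi(x,\theta))$. We first show that $U$ is large wherever $\psi$ is large. For $x>0$ and $c\ge0$,
\[
u(c)+\beta\widehat\psi(\phi(x,\theta),\theta)\le L\psi(x+c,\theta)\le(1+c/x)L\psi(x,\theta).
\]
Since $L\psi=U+\beta\widehat\psi(\phi,\cdot)$, this means that
\begin{equation}\label{U}
U(x,\theta)\ge u^*\big(L\psi(x,\theta)/x\big).
\end{equation}
Let $t_B$ and $H_B$ be associated with $W_B$ as in (W2). By (W1) we can choose $M\ge1$ so large that $C_0W_B(Mx)\le t_BMW_B(x)$ for all $x\ge1$ and all $B$. Suppose that $\theta$ leads to $B$ and $\psi(x',\theta)>C_0MK$. If $x\ge1$ and $W_B(x)\le K$, then $W_B(x')>MW_B(x)\ge W_B(Mx)$. Thus $x'>Mx$, and
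\[
\frac{L\psi(x',\theta)}{x'}\le\frac{C_0W_B(x')}{x'}\le\frac{C_0W_B(Mx)}{Mx}\le\frac{t_BW_B(x)}x .
\]
Now \eqref{U} gives $U(x',\theta)\ge H_B(K)$. Let $G_\theta(K)$ be the maximum of $H_B(K/(C_0M))$ over the classes $B$ to which $\theta$ leads. We have shown that
\begin{equation}\label{level}
\psi(x,\theta)>K\quad\Longrightarrow\quad U(x,\theta)\ge G_\theta(K).
\end{equation}

Fix a horizon $N$. Define $m_N:=0$ and, for $0\le j<N$,
\[
m_j(\theta):=G_\theta(\beta^{-j})+\beta\min_{\theta':\,\theta\to\theta'}m_{j+1}(\theta').
\]
With $\ell':=\beta\ell/(1-\beta)$, we claim that
\begin{equation}\label{ind}
J_{N-j}(x,\theta,\phi)\ge\min\{\psi(x,\theta)-\beta^{-j},\,m_j(\theta)\}-\ell',\qquad0\le j\le N.
\end{equation}
This is clear for $j=N$. Assume it for $j+1$. If $\psi(x,\theta)\le\beta^{-j}$, the right side of \eqref{ind} is negative and there is nothing to prove. Otherwise \eqref{level} gives $U(x,\theta)\ge G_\theta(\beta^{-j})$. Put $m:=\min_{\theta':\,\theta\to\theta'}m_{j+1}(\theta')$. By Lemma \ref{rho}(iii),
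\begin{align*}
J_{N-j}(x,\theta,\phi)&\ge U(x,\theta)+\beta\min\{\widehat\psi(\phi(x,\theta),\theta)-\beta^{-j-1},\,m\}-\beta(\ell+\ell')\\
&=\min\{L\psi(x,\theta)-\beta^{-j},\,U(x,\theta)+\beta m\}-\ell' .
\end{align*}
This proves \eqref{ind}.

Finally, $m_0(\theta)$ is the minimum of $\sum_{k<N}\beta^kG_{\theta_k}(\beta^{-k})$ over paths from $\theta$. The last regime of a finite path leads to some class $B$, and then so do all its regimes. Hence
\[
m_0(\theta)\ge\min_B\sum_{k<N}\beta^kH_B\big(\beta^{-k}/(C_0M)\big).
\]
By (W2) the right side tends to infinity with $N$. Taking $j=0$ in \eqref{ind} yields $J(\phi)\ge\psi-1-\ell'$.
\end{proof}

We return to a general $u$ satisfying (U1) and treat the second alternative of (G). Following \cite{bj,grs}, we use Chebyshev's association inequality \cite[Theorem A.19]{dgl}: for a real random variable $X$ and bounded non-increasing functions $h_1,h_2$, one has $E[h_1(X)h_2(X)]\ge Eh_1(X)\,Eh_2(X)$. Here one of the two functions is an indicator.

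\begin{lem}\label{cheb}
Suppose that $\beta\bar g<1$. Let $\psi\in\cC$ satisfy $\psi\le L\psi$, and put $\phi:=\phi_\psi$. Then $\psi\le J(\phi)+C$.
\end{lem}
\begin{proof}
The function $J:=J(\phi)$ is finite by Theorem \ref{fin}(i). It is non-decreasing in $x$, since each $J_T(\phi)$ is so by Lemma \ref{one} and induction. Choose $R\in(\bar g\vee1,1/\beta)$ and $\varepsilon$ as in Lemma \ref{paths}(iii). Put
\[
D(x,\theta):=\sup_{x'\le x}(\psi(x',\theta)-J(x',\theta))^+ .
\]
By concavity of $\psi$, $D(x,\theta)\le C(1+x)$. For $y\le x$ let $X:=f(\theta,y,\xi)$ and $b:=F(\theta,x)$, so that $P(X\le b)\ge q$. For each $\theta'$, Chebyshev's inequality gives
\[
Ee^{-\gamma\psi(X,\theta')}\ge e^{-\gamma D(b,\theta')}E\big[e^{-\gamma J(X,\theta')}\mathbf 1_{\{X\le b\}}\big]\ge q\,e^{-\gamma D(b,\theta')}Ee^{-\gamma J(X,\theta')}.
\]
Sum with the weights $p_{\theta\theta'}$, and use $\psi\le L_\phi\psi$ and $J=L_\phi J$. We get
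\[
D(x,\theta)\le\kappa+\beta\max_{\theta':\,\theta\to\theta'}D(F(\theta,x),\theta').
\]
After $N$ iterations, $D(x,\theta)\le\kappa/(1-\beta)+C(\beta R)^N(1+x)$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The equivalence and the minimality of $V$ follow from Lemma \ref{min}. Assume that $V$ is finite. Let $v$ be a solution satisfying one of (a1)--(a3); the choice $v=V$ is allowed. Then $v\ge V\ge u$.

\medskip\noindent{\bf Bounds on $v$.}
Under (a3), \eqref{upW} with $R=1$ and $N\to\infty$ gives $v\le CW_1\le C(1+V)$. So (a3) implies (a1). Under (a2) we have $u(c)=O(c^s)$, and \eqref{upW} gives $v\le CW_R$ whenever $R>g\vee1$ and $\beta R^s<1$. As $W_R$ increases with $R$, such a bound holds for every $R>g\vee1$. Under (a1) the same bound follows from $V\le CW_R$. We distinguish three cases.

\emph{Case 1: $u$ is bounded.} Then every $W_R$ is bounded, and so is $v$.

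\emph{Case 2: $\beta\bar g<1$.} Taking $R\in(\bar g\vee1,1/\beta)$ gives $v\le C(1+x)$.

\emph{Case 3: $u$ is unbounded and $u(c)=O(c^\sigma)$ with $\sigma<1$.} We claim that each recurrent class $B$ has a gauge $W_B$ such that
\begin{equation}\label{vW}
v(x,\theta)\le CW_B(x)\quad\text{for all $x\ge0$ and all $\theta$ leading to $B$.}
\end{equation}
By \eqref{up} along a finite path into $B$, it suffices to prove this for $\theta\in B$. Under (a2), choose $R>g\vee\beta^{-1}$ with $\beta R^{s\wedge\sigma}<1$, and take $W_B=W_R$. Under (a1) with $\beta g_B\le1$, choose $R>1/\beta$ with $\beta R^\sigma<1$. Then $V\le CW_R$ on $B$ by \eqref{upW}, and we again take $W_B=W_R$. In both situations $W_R$ is a gauge by Lemma \ref{g1}(ii). Under (a1) with $\beta g_B>1$, take the gauge of Lemma \ref{g2}.

\medskip\noindent{\bf Uniqueness and optimality.}
In every case $v$ grows at most linearly. Let $\psi(\cdot,\theta)$ be the infimum of the affine majorants of $v(\cdot,\theta)$. These have non-negative slopes. Thus $\psi$ is concave, non-decreasing and upper semicontinuous in $x$, and hence belongs to $\cC$. On $(0,\infty)$ it lies below every concave majorant of $v$. Since $L\psi\in\cC$ and $L\psi\ge Lv=v$, we conclude that $\psi\le L\psi$. Put $\phi:=\phi_\psi$.

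We claim that $\psi\le J(\phi)+C$. In Case 1 this holds because $\psi$ is bounded. In Case 2 it is Lemma \ref{cheb}. In Case 3, $\psi$ inherits the bound \eqref{vW}, with a larger constant if necessary at $x=0$. A regime leading to $B$ has a successor leading to $B$, so \eqref{up} with $N=1$ transfers this bound to $L\psi$. Then Lemma \ref{ver} proves the claim.

Applying $L_\phi$ repeatedly gives $\psi\le L_\phi^n\psi\le J(\phi)+\beta^nC$. Therefore
\[
V\le v\le\psi\le J(\phi)\le V .
\]
So $v=V=\psi\in\cC$, and $\phi^*:=\phi_V$ is optimal. Any optimal $\phi'\in\Phi$ satisfies $V=L_{\phi'}V$. Lemma \ref{one} now gives all assertions of (a)--(c) except strict concavity.

\medskip\noindent{\bf Strict concavity.}
Call $(x,x',\theta)$ \emph{flat} if $V(\frac{x+x'}2,\theta)=\frac12V(x,\theta)+\frac12V(x',\theta)$. For $X=f(\theta,y,\xi)$ and $X'=f(\theta,y',\xi)$ we have
\[
V\big(f(\theta,\tfrac{y+y'}2,\xi),\vartheta\big)\ge V\big(\tfrac{X+X'}2,\vartheta\big)\ge\tfrac12V(X,\vartheta)+\tfrac12V(X',\vartheta).
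\]
Since $\rho$ is concave and strictly monotone,
\begin{equation}\label{flat}
\widehat V(\tfrac{y+y'}2,\theta)=\tfrac12\widehat V(y,\theta)+\tfrac12\widehat V(y',\theta)\quad\Longrightarrow\quad(X,X',\vartheta)\text{ is flat a.s.}
\end{equation}
Let $(x,x',\theta)$ be flat, and put $y=\phi^*(x,\theta)$ and $y'=\phi^*(x',\theta)$. The investment $\frac{y+y'}2$ is feasible at $\frac{x+x'}2$. Hence $x-y=x'-y'$, by strict concavity of $u$, and the equality in \eqref{flat} holds. Induction on $T$ now shows that $J_T(x,\theta,\phi^*)=J_T(x',\theta,\phi^*)$ for all flat triples. By (c), $V(x,\theta)=V(x',\theta)$. But $V$ is strictly increasing, since additional income can be consumed at once. So $x=x'$, and $V$ is strictly concave.

Under the proviso in (b), $y\ne y'$ implies $P(X\neq X')>0$. Then \eqref{flat} shows that $\widehat V(\cdot,\theta)$ is strictly concave.
\end{proof}

\section{Examples and Sharpness}

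\subsection{Comparison with the weight condition}
Besides (U1) and (F1), \cite{grs} assumes that there are $d>0$, $\alpha\in(0,1/\beta)$ and a continuous function $w\ge1$, non-decreasing in $x$, such that
\begin{equation}\label{weight}
u(x)\le d\,w(x,\theta),\qquad\int w(f(\theta,y,z),\theta')\,\nu(dz)\le\alpha w(x,\theta)
\end{equation}
for all $0\le y\le x$ and $\theta,\theta'\in\cS$. Uniqueness is obtained there among the functions $v\in\cC$ with $v\le Cw$.

\begin{pr}\label{contain}
If \eqref{weight} holds, then (G) holds, $\beta(g\vee1)^{\sigma_u}<1$, and every $v\in\cC$ with $v\le Cw$ satisfies (a2). In particular $V$ is finite and Theorem \ref{main} applies.
\end{pr}
\begin{proof}
Let $\theta$ maximize $r$, and put $R:=r(\theta)\ge\bar g$. If $\beta R<1$, all assertions are immediate, with $s=1$ in (a2). Otherwise we may increase $\alpha$ so that $1<\alpha<1/\beta\le R$. Define $s\in(0,1)$ by $R^s=\alpha$. By \eqref{weight} and Lemma \ref{paths}(i), $w(Rx,\theta')\le\alpha w(x,\theta)$ for all $\theta'$. Hence $w(R^n,\theta')\le\alpha^nw(1,\theta)$ for $n\ge1$. So $w$ and $u$ are $O(x^s)$, while $\beta(g\vee1)^s\le\alpha\beta<1$.
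\end{proof}

\begin{rmk}
Strict concavity of $\widehat V$ is stated in \cite[Theorem 4.1(b)]{grs} without a proviso. Some proviso is needed, since $\widehat V(\cdot,\theta)$ is constant when $f\equiv0$.
\end{rmk}

\subsection{Parametric models}
Consider Cobb--Douglas production with depreciation,
\[
f(\theta,y,z)=zy^{a(\theta)}+(1-\Delta(\theta))y,\qquad a(\theta)\in(0,1),\quad\Delta(\theta)\in(0,1].
\]
Here $\bar g<1$. For every $u$ satisfying (U1) and every law $\nu$, an optimal stationary policy exists and \eqref{oe} has exactly one real-valued solution. This includes the case $Eu(\xi)=\infty$, where \eqref{weight} fails for every $w$.

Next let $f(\theta,y,z)=A(\theta)zy$ with $A(\theta)>0$, let $u(c)=c^\sigma$, and suppose that all transition probabilities are positive. If $z_*$ is the least point of the support of $\nu$, the exact condition of Corollary \ref{power} reads
\[
\beta\,z_*^\sigma\min_\theta A(\theta)^\sigma<1.
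\]
In contrast, iterating \eqref{weight} with $\theta'=\theta$ shows that it requires $\beta\,E\xi^\sigma\max_\theta A(\theta)^\sigma<1$. For lognormal shocks $z_*=0$, so our condition holds for all parameter values.

The boundary case of Theorem \ref{fin} also contains models with finite value. Take $f=Ry$ with $\beta R^\sigma=1$, and a utility asymptotic to $c^\sigma/(\ln c)^2$. Then $V\le W_R<\infty$ and Theorem \ref{main} applies. By Proposition \ref{contain}, no weight satisfies \eqref{weight}.

\subsection{Sharpness of the hypotheses}
The next theorem shows that the power in the first alternative of (G) cannot be replaced by any faster growing function. It also shows that the second alternative cannot be relaxed to $\beta\bar g\le1$. The upper estimate in its proof is the classical argument by supporting prices; see Gale \cite{ga}.

\begin{thm}\label{sharp}
Let $\beta\in(0,1)$, and let $\omega$ be a function with $\omega(c)/c^s\to\infty$ for every $s<1$. There is a deterministic one-regime model satisfying (U1) and (F1), with $u=O(\omega)$ and $\beta\bar g=1$, in which $V$ is finite but no policy is optimal.
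\end{thm}
\begin{proof}
Put $s_n:=\ln(1/\beta)/\ln(1/\beta+2^{-n})<1$. Let $k_0:=0$. For $n\ge1$ choose integers $k_n>k_{n-1}+n^2$ such that $\omega(c)\ge c^{s_{n+1}}$ for $c\ge\beta^{-k_n}$. For $k\ge1$ let $d_k:=2^{-k}+2^{-n}$ if $k=k_n$, and $d_k:=2^{-k}$ otherwise. For $k\ge0$ define
\[
R_k:=\frac1\beta+\sum_{j>k}d_j,\qquad y_k:=\prod_{j<k}R_j,\qquad\lambda_k:=\frac{\beta^{-k}}{y_k}.
\]
Also let $c_0:=1$, $c_1:=2$ and $c_{k+1}:=c_k+d_ky_k$ for $k\ge1$. Then $\lambda_{k+1}=\lambda_k/(\beta R_k)<\lambda_k$. Moreover $c_k\uparrow\infty$, because $c_{k_n+1}\ge2^{-n}\beta^{-n^2}$.

Let $u(0)=0$, and let $u'$ interpolate linearly the values $u'(0)=2$ and $u'(c_k)=\lambda_k$. Then (U1) holds. Define
\[
f(y):=\inf_{k\ge0}\,(R_ky+c_{k+1}).
\]
This function satisfies (F1), and $f(y)/y\to1/\beta$. The $k$th affine function minus the preceding one equals $d_k(y_k-y)$. Hence $f(y_k)=R_ky_k+c_{k+1}=y_{k+1}+c_{k+1}$, so the plan $(c_k,y_k)$ is feasible from the income $2$. Its utility $A:=\sum_k\beta^ku(c_k)$ is finite, because $u(c_{k+1})-u(c_k)\le d_k\beta^{-k}$ for $k\ge1$ and $\sum_kd_k<\infty$.

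Let $(c_k',y_k')$ be any feasible plan from the income $2$. Then $c_0'-c_0=1-y_0'$ and $c'_{k+1}-c_{k+1}\le R_ky_k'-y'_{k+1}$. Since $\beta^k\lambda_k=1/y_k$, summation gives
\[
\sum_{k\le N}\beta^k\big(u(c_k')-u(c_k)\big)\le\sum_{k\le N}\frac{c_k'-c_k}{y_k}\le1-\frac{y_N'}{y_N}\le1 .
\]
If $c'_k\ne c_k$ for some $k$, strict concavity leaves a fixed positive gap in the first inequality for all $N\ge k$. Otherwise the utility of the plan is $A$. Thus every plan has utility strictly below $A+1$. In particular $V(2)\le A+1$, and $V$ is finite by concavity.

Now follow $(c_k,y_k)$ until time $j:=k_n-n^2$, and then consume the whole income $c_j+y_j$. For large $n$,
\[
c_{k_n+1}\ge c_j+2^{-n}\beta^{-n^2}y_j\ge c_j+y_j .
\]
So the utility of this plan exceeds $\sum_{k\le j}\beta^ku(c_k)$ by at least
\[
\beta^jy_j\lambda_{k_n+1}=\prod_{i=j}^{k_n}(\beta R_i)^{-1}\ge(1+2^{2-n})^{-n^2-1}.
\]
Here we used that $\sum_{l>i}d_l\le2^{2-n}$ for $i\ge k_{n-1}$. The last expression tends to $1$. Hence $V(2)=A+1$, and this value is not attained.

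It remains to bound $u$. We have $u(y_k)\le u(c_k)+\lambda_ky_k\le(A+1)\beta^{-k}$. Let $n\ge2$, $k_{n-1}\le k<k_n$ and $c\in[y_k,y_{k+1}]$. Then $c\ge(1/\beta+2^{-n})^k$, and so
\[
u(c)\le(A+1)\beta^{-k-1}\le(A+1)\beta^{-1}c^{s_n}\le(A+1)\beta^{-1}\omega(c).\qedhere
\]
\end{proof}

\begin{rmk}
One cannot replace $\bar g$ by $g$ in (G). Let $\cS=\{1,2\}$, with all transition probabilities equal to $1/2$. Let $f(1,y,z)=Ry$ with $\beta R>1$, let $f(2,y,z)=0$, and let $u(c)=c+\ln(1+c)$. Then $g=0$, so $V$ is finite.

Since $u'\ge1$, the function $V(x,\theta)-x$ is non-decreasing. Therefore $\beta\widehat V(\cdot,1)$ has slope at least $\beta R$, and a maximizer in \eqref{oe} for $v=V$ consumes at most $\bar c:=1/(\beta R-1)$ in regime $1$. By strict monotonicity of $\rho$, a policy $\pi$ that is optimal at $(x,1)$ begins with a maximizer, and its continuation is optimal in both regimes. So $\pi$ consumes at most $\bar c$ as long as the chain stays in regime $1$. Lemma \ref{rho}(ii) then gives $J_T(x,1,\pi)\le(u(\bar c)+\ell)/(1-\beta)$ for all $T$. As $V(x,1)\ge x$, no policy is optimal at large incomes.
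\end{rmk}

\begin{rmk}
The inequality in (a2) must be strict. Take one regime, $u(c)=c^\sigma$, and $f=Ry$ with $R>1$ and $\beta R^\sigma<1$. Then $g=R$ and $V(x)=O(x^\sigma)$. Define $s>\sigma$ by $\beta R^s=1$, and put $v(x):=\max_{0\le b\le x}(V(x-b)+b^s)$. Then
\[
Lv(x)=\max_{\substack{c,y,b\ge0\\c+y+b=x}}\big(u(c)+\beta V(Ry)+\beta(Rb)^s\big)=v(x).
\]
Since $x^s\le v(x)\le C(1+x^s)$, this solution differs from $V$.
\end{rmk}

\section{Conclusion}

For utilities bounded by a power below one, the optimality theorem of the risk sensitive growth model holds exactly when the value is finite. We have decided finiteness completely for power utility, and for general utility outside the boundary $\beta(g\vee1)^{\sigma_u}=1$. On that boundary Theorem \ref{main} still applies whenever the value is finite, but we do not have a general test for finiteness in terms of the primitives. Unlike the contraction method, our argument gives no rate of convergence for value iteration. It also relies on $\gamma>0$, on $u\ge0$, and on the finiteness of $\cS$. Utilities unbounded below and general regime spaces remain to be studied.

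\appendix
\section{}

\begin{proof}[Proof of Lemma \ref{paths}]
(i) The ratio $f(\theta,y,z)/y$ decreases to its limit, which gives the lower bound. By the definition of $r(\theta)$, the set $\{z:f(\theta,y_*,z)\le(r(\theta)+\varepsilon)y_*\}$ has positive measure for every $\theta$ once $y_*$ is large. On this set $f(\theta,y,z)\le F(\theta,y)$, by monotonicity for $y\le y_*$ and by concavity for $y\ge y_*$.

(ii) We may suppose that $g_B>0$, so that $r>0$ on $B$. Successive removal of simple cycles from a path leaves fewer than $|\cS|$ steps. Each removed cycle contributes a factor of at least $1$ to $\prod_i(r(\theta_i)/g_B)$. The product of the remaining factors is bounded below by a positive constant.

(iii) Let $R>\bar g$. Choose $\varepsilon$ so that the product of the factors $(r(\theta_i)+\varepsilon)/R$ around each simple cycle is at most $1$. The same decomposition gives
\[
\prod_{j\le i<k}(r(\theta_i)+\varepsilon)\le CR^{k-j},\qquad0\le j\le k,
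\]
along every path. If only $R>g_B$, this estimate holds for small $\varepsilon$ along a path which goes to a minimizing cycle of $B$ and then repeats that cycle. In both cases $b_k$ is at most $x\vee y_*$ times the largest of these products over $j\le k$. As $R\ge1$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rho}]
In (i), concavity is H\"older's inequality, the statement on limits is dominated convergence, and the rest is immediate. Part (ii) follows from $Ee^{-\gamma Z}\ge qe^{-\gamma a}$. Part (iii) follows from
\[
Ee^{-\gamma(Z\wedge a)}\le e^{-\gamma\rho(Z)}+e^{-\gamma a}\le2e^{-\gamma(\rho(Z)\wedge a)}.
\]
For (iv), let $\Gamma:=\{Z\le\rho(Z)+\ell\}$. Outside $\Gamma$ we have $e^{-\gamma Z}\le\frac12e^{-\gamma\rho(Z)}$. Hence
\[
Ee^{-\gamma Z'}\ge e^{-\gamma a}E[e^{-\gamma Z}\mathbf1_\Gamma]\ge\tfrac12e^{-\gamma(a+\rho(Z))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
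The function $y\mapsto v(f(\theta,y,z),\theta')$ is non-negative, continuous, concave and non-decreasing. Lemma \ref{rho}(i) and bounded convergence give $\widehat v\in\cC$. The objective $u(x-y)+\beta\widehat v(y,\theta)$ is continuous, jointly concave in $(x,y)$, and strictly concave in $y$. So the maximizer is unique, and $Lv$ is concave and non-decreasing. Writing $y=tx$ and maximizing over $t\in[0,1]$ shows that $Lv$ is continuous.

Let $x<x'$ have optimal consumption--investment pairs $(c,y)$ and $(c',y')$. If $y'<y$, exchanging the two investments is feasible. By concavity of $u$ it does not lower the sum of the two objectives, which contradicts uniqueness. If $c'<c$, exchanging the two consumptions gives the same contradiction, by concavity of $\widehat v$. Thus investment and consumption are non-decreasing in $x$. Their sum is $x$, so both are Lipschitz with constant $1$.
\end{proof}

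\end{document}
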